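# Thresholds for Branch-and-Cut on the Random Bilinear Matrix Inequality Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Fukuda and Kojima compared branch-and-bound algorithms for the Bilinear Matrix Inequality Eigenvalue Problem (BMIEP) on randomly generated problems. We ask how large the smallest branching tree is on such problems. The two groups of variables have dimensions $n\le m=O(n)$ and random bounds. The matrices have order $k=O(n)$ and independent uniform or normal entries. The relative error $\epsilon$ is fixed, and $n\to\infty$.

For $k/\sqrt n\to\infty$, this article proves that the smallest tree has $\Theta(n/k)^{n+m}$ leaves with interval bounds. It has $\Theta(n/k)^n$ leaves with McCormick bounds, with or without cuts involving a bounded number of products. The size falls from exponential to a single node at a sharp threshold in $k$. For small $\epsilon$, the threshold is asymptotic to an explicit multiple of $\epsilon^{-5/4}\sqrt{nm}$, which the cuts do not change. One additional linear matrix inequality lowers it to order $\epsilon^{-7/4}\sqrt n$, and even the exact convex hull of the products does not improve this order.

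**Keywords:** Bilinear Matrix Inequality, Branch-and-Cut Algorithm, Convex Relaxation, Random Matrix, Sharp Threshold.

## 1 Introduction

*Bilinear Matrix Inequalities* (BMIs) express many synthesis problems of robust control. Their feasibility is $\mathcal{NP}$-hard to decide [17], so global algorithms for them are mostly judged by experiment. This paper analyses a family of test problems used for that purpose.

Given symmetric $k\times k$ matrices $B_{ij}$ $(0\le i\le n;\ 0\le j\le m)$, put

$$B(x,y)=\sum_{i=1}^n\sum_{j=1}^m x_iy_jB_{ij}+\sum_{i=1}^n x_iB_{i0}+\sum_{j=1}^m y_jB_{0j}+B_{00}.$$

The *BMI Eigenvalue Problem* on a box $\mathcal H=[\underline x,\overline x]\times[\underline y,\overline y]$ is

$$\text{(BMIEP)}\qquad v=\min\{\lambda:\ \lambda I-B(x,y)\succeq 0,\ (x,y)\in\mathcal H\}.$$

Goh, Safonov and Papavassilopoulos [8] solved it by branch-and-bound, replacing each product by a variable in an interval. Fujioka and Hoshijima [6] used the McCormick inequalities instead. Fukuda and Kojima [7] identified the convex hull of the products with a correlation polytope, and added its 4-cycle inequalities as cuts.

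The experiments in [7] have a curious feature. On random problems with $m=n$ and $k=4n$, the trees stop growing: Table 4 there lists 3267 branch-and-cut subproblems for $n=5$, and 1067 for $n=10$. Some problems with small $k$ were also harder than problems with large $k$. We therefore ask: *how large is the smallest branching tree of a random BMIEP, and how does it depend on $k$ and on the relaxation?*

We know of no earlier answer, and describe the closest work. Boland *et al.* [3] proved that the McCormick relaxation of one random bilinear function loses a factor of order $\sqrt n$ against the convex hull. This concerns $k=1$ and no branching. Dey, Dubey and Molinaro [5] obtained polynomial trees for random 0-1 programs with a fixed number of constraints. Burer and Ye [4] proved exactness of Shor's relaxation for certain random quadratic programs. For BMIs, Shor's relaxation is studied in [9], and branching on only one group of variables in [18].

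Our relaxations are random semidefinite programs. Maillard [12] gave satisfiability bounds for shrinking the spectrum of a signed sum of $\Theta(k^2)$ Gaussian matrices. Bandeira and Maillard [2], and Koehler and Sohn [10], found sharp thresholds for approximate and exact ellipsoid fitting by combining Gaussian comparison with universality. We follow that general plan to evaluate the root relaxation. Those works concern a single feasibility problem. A bound on all branching trees requires control of all subproblems at once, including those chosen after seeing the data.

Section 2 defines the relaxations and the random model. Section 3 states the sizes of the trees and the two thresholds. Section 4 applies them to the test problems of [7], and Section 5 concludes. The main proofs are in the Appendix.

### 1.1 Notation

| symbol | meaning |
|---|---|
| $\langle A,B\rangle$, $\Vert A\Vert$ | trace inner product; Frobenius (Euclidean) norm |
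| $\Vert A\Vert_{op}$, $\Vert A\Vert_*$ | operator norm; nuclear norm |
| $a_+$, $A_+$ | positive part of a number or a symmetric matrix |
| $[\mathcal A]$ | convex hull of $\mathcal A$ |
| $\sigma$ | semicircle law $(2\pi)^{-1}\sqrt{4-s^2}\,ds$ on $[-2,2]$ |
| $g$ | $n\times m$ matrix of independent standard normal variables |
| w.h.p. | with probability tending to 1 as $n\to\infty$ |

The positive constants $c,C$ may change from line to line. They depend only on the data of Assumption 2.3 and on the number $r$ below, unless a subscript indicates more.

## 2 Preliminaries

### 2.1 Convex Relaxations and Branching Trees

Let $B_L(x,y,W)$ be $B(x,y)$ with each $x_iy_j$ replaced by $w_{ij}$. For a box $Q\subseteq\mathcal H\subseteq[-L,L]^{n+m}$, let

$$\mathcal F(Q)=\{(x,y,xy^T):(x,y)\in Q\}.$$

A *relaxation* $\mathcal R$ assigns to each $Q$ a compact convex set $\mathcal R(Q)\supseteq\mathcal F(Q)$. It gives the lower bound

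$$l(Q)=\min\{\lambda_{\max}[B_L(x,y,W)]:(x,y,W)\in\mathcal R(Q)\}.$$

The strongest relaxation is $[\mathcal F]$. The interval relaxation $\widetilde{\mathcal G}$ of [8] requires only that $(x,y)\in Q$ and that each $w_{ij}$ lie in the range of $x_iy_j$ on $Q$. The McCormick relaxation $\widetilde{\mathcal F}$ requires, in terms of the bounds of $Q$,

$$\begin{aligned}(x_i-\underline x_i)\underline y_j&\le w_{ij}-\underline x_iy_j\le(x_i-\underline x_i)\overline y_j,\\ (\overline x_i-x_i)\underline y_j&\le \overline x_iy_j-w_{ij}\le(\overline x_i-x_i)\overline y_j.\end{aligned}\tag{1}$$

**Definition 2.1** *Fix $r\ge1$. Take a deterministic family of linear inequalities valid for $\mathcal F([0,1]^{n+m})$, each involving at most $r$ of the variables $w_{ij}$. Transport it to each box by rescaling the coordinates, and add it to $\widetilde{\mathcal F}$. The result is an $r$-sparse relaxation.*

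Thus $\widetilde{\mathcal F}$ is 1-sparse, and the 4-cycle relaxation $\widetilde{\mathcal E}$ of [7] is 4-sparse. The family may consist of all such inequalities. Our lower bounds therefore also cover cuts selected from the data.

Finally, let $\widetilde{\mathcal S}$ be $\widetilde{\mathcal G}$ together with the Shor-type condition

$$\begin{pmatrix}X&W\\W^T&Y\end{pmatrix}\succeq0\quad\text{for some }X,Y\text{ with all }X_{ii}=Y_{jj}=L^2.\tag{2}$$

**Definition 2.2** *Fix $\epsilon\in(0,1)$. A box is fathomed if $l(Q)\ge v-\epsilon|v|$. A branching tree has root $\mathcal H$ and splits boxes along coordinates, at arbitrary points. $T_{\mathcal R}$ is the least number of leaves of a branching tree whose leaves are all fathomed.*

The algorithms in [7] finish with a box when $l(Q)\ge u-\epsilon|u|$ for some upper bound $u\ge v$. Such a box is fathomed. Hence $T_{\mathcal R}$ bounds their trees from below for every branching rule, node order and upper bound heuristic.

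### 2.2 Randomly Generated BMIEPs

The following is assumed throughout.

**Assumption 2.3** *We have $n\to\infty$, $n\le m=O(n)$ and $\sqrt n\le k=O(n)$. Moreover:*

1. *The entries of the $B_{ij}$ on and above the diagonal are independent copies of a fixed variable of variance one, which is an odd Lipschitz function of a standard normal variable.*
2. *The box $\mathcal H$ is deterministic, $L$ is fixed, and $\operatorname{vol}\mathcal H\ge c^n$. The empirical laws of the pairs $(\underline x_i,\overline x_i)$ and of the pairs $(\underline y_j,\overline y_j)$ converge to one law with a density. Under this law, an interval contains $0$ with probability $p\in(0,1)$.*

The first condition includes normal and centered uniform entries; their common scale is irrelevant. In [7] the bounds are random in $[-50,50]$. We read this as two independent uniform points for each variable, put in increasing order. The second condition then holds almost surely, with $p=1/2$.

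Let $(x^0,y^0)$ be the point of $\mathcal H$ nearest to the origin, and put

$$\rho=\|x^0\|\,\|y^0\|=\Theta(n),\qquad \Lambda=2\sqrt k\,\rho.$$

**Proposition 2.4** *W.h.p. $\lambda_{\max}[B(x^0,y^0)]=(1+o(1))\Lambda$. If $k/\sqrt n\to\infty$, then also $v=(1+o(1))\Lambda$ w.h.p.*

In the latter case a nearly optimal point is known before the matrices are read. All the work goes into proving that it is nearly optimal.

## 3 Branch-and-Bound and Branch-and-Cut Trees for the Random BMIEP

### 3.1 Size of the Trees

**Theorem 3.1** *Suppose that $k/\sqrt n\to\infty$. Let $d=n+m$ if $\mathcal R=\widetilde{\mathcal G}$, and $d=n$ if $\mathcal R$ is $r$-sparse. Then w.h.p.*

$$(c\,n/k)^d\le T_{\mathcal R}\le(C_\epsilon\,n/k)^d.$$

When $m=n$, passing from $\widetilde{\mathcal G}$ to $\widetilde{\mathcal F}$ halves the exponent. Sparse cuts can change only the constant in the base.

### 3.2 The Threshold of the Polyhedral Relaxations

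Theorem 3.1 does not decide the case $k=\Theta(n)$. For $\mu\in[0,2)$, let $\theta>0$ be the unique solution of $\theta=\int\max\{s-\mu,-\theta\}\,d\sigma(s)$, and put

$$\psi(s)=\max\{s-\mu,-\theta\},\qquad D(\mu)=\Big(\tfrac12\int\psi^2\,d\sigma+\tfrac12\theta^2\Big)^{1/2}.$$

The function $D$ is continuous and positive. The term $\theta$ accounts for the variance of the diagonal entries; the same correction occurs in [10]. Define the deterministic number

$$k_c=k_c(\epsilon)=\mathbb E\max_{(x,y,W)\in\mathcal R(\mathcal H)}\frac{\langle g,W\rangle_+}{\|W\|\,D\big(2(1-\epsilon)\rho/\|W\|\big)}.\tag{3}$$

It depends neither on $k$ nor on the law of the entries.

**Theorem 3.2** *Suppose that $k/\sqrt n\to\infty$ and that $\mathcal R$ is $\widetilde{\mathcal G}$ or $r$-sparse. Then $k_c=\Theta_\epsilon(n)$. For every $\delta>0$ there is $\gamma>0$ such that w.h.p.*

$$T_{\mathcal R}=1\ \text{ if }k\ge(1+\delta)k_c,\qquad T_{\mathcal R}\ge e^{\gamma n}\ \text{ if }k\le(1-\delta)k_c.$$

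Away from the threshold, either no branching is needed or exponentially much is.

**Theorem 3.3** *Let $\omega=\sqrt{2p-p^2}$ if $\mathcal R=\widetilde{\mathcal G}$, and $\omega=p$ if $\mathcal R$ is $r$-sparse with $r$ fixed. Then*

$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\Big|\frac{\epsilon^{5/4}k_c}{\sqrt{nm}}-C_*\omega\Big|=0,\qquad C_*=\Big(\frac{21\pi}{16\sqrt2}\Big)^{1/2}\Big(\frac57\Big)^{7/4}=0.947\ldots$$

### 3.3 The Threshold of the Convex Hull

**Theorem 3.4** *There are constants $c,C$, independent of $\epsilon$, such that w.h.p.:*

1. *If $k\ge C\epsilon^{-7/4}\sqrt n$, then $T_{\widetilde{\mathcal S}}=T_{[\mathcal F]}=1$.*
2. *If $C\sqrt n\le k\le c\,\epsilon^{-7/4}\sqrt n$, then $T_{\mathcal R}\ge\exp(c\,n^2/k^2)$ for every relaxation $\mathcal R$, including $[\mathcal F]$.*

The second range is nonempty for small $\epsilon$, and the bound there is exponential in $n$. Remark 2.6 of [7] distinguishes convexifying $\mathcal F$ from convexifying the feasible region. The theorem shows when this distinction stops mattering on random problems. Table 1 collects the results.

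Table 1: Thresholds (for small $\epsilon$) and tree sizes

| relaxation | threshold for $k$ | leaves for $\sqrt n\ll k\ll n$ |
|---|---|---|
| $\widetilde{\mathcal G}$ | $\sim C_*\sqrt{2p-p^2}\,\epsilon^{-5/4}\sqrt{nm}$ | $\Theta(n/k)^{n+m}$ |
| $\widetilde{\mathcal F}$, $\widetilde{\mathcal E}$, $r$-sparse | $\sim C_*\,p\,\epsilon^{-5/4}\sqrt{nm}$ | $\Theta(n/k)^{n}$ |
| $\widetilde{\mathcal S}$, $[\mathcal F]$ | $\Theta(\epsilon^{-7/4}\sqrt n)$ | $1$ |

## 4 The Test Problems of Fukuda and Kojima

We first estimate $D$. We have

$$(s-\mu)_+^2\le\psi(s)^2\le(s-\mu)_+^2+\theta^2,\qquad \theta\le\int(s-\mu)_+\,d\sigma.$$

The density of $\sigma$ is at most $\sqrt{2-s}/\pi$, and is asymptotic to this at $s=2$. Integrating, with $\chi=64\sqrt2/(105\pi)$, gives for $0<t\le1$

$$ct^{7/2}\le D(2-2t)^2\le\chi t^{7/2}+t^5/4,\qquad D(2-2t)^2\sim\chi t^{7/2}\quad(t\to0).\tag{4}$$

**Corollary 4.1** *Take uniform entries and bounds as in Section 2.2, with $m=n$, $k=4n$ and $\epsilon=10^{-3}$. For some $\gamma>0$, w.h.p. $T_{\mathcal R}\ge e^{\gamma n}$ for $\widetilde{\mathcal G}$, $\widetilde{\mathcal F}$, $\widetilde{\mathcal E}$ and every $1000$-sparse relaxation. On the other hand, $T_{\widetilde{\mathcal S}}=1$ w.h.p.*

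*Proof:* Let $\mathcal R$ be $r$-sparse. Formula (3) is invariant under scaling, so let $L=1$. Then $\rho\sim n/12$, and a fraction $1/8+o(1)$ of the intervals contain $[-\frac12,\frac12]$. Let $I,J$ index these intervals, and put $s=\min\{1/50,1/(4r)\}$.

Obtain $W$ from $x^0y^{0T}$ by adding $s\operatorname{sign}(g_{ij})$ on $I\times J$. It is feasible by Lemma A.2, and $\|W\|=\rho\sqrt{1+z^2}$ with $z\sim3s/2$. The argument of $D$ in (3) is $2-2t$ with $t\le\epsilon+z^2/2\le0.00145+o(1)$. By (4), $D\le5.8\cdot10^{-6}$. For large $n$,

$$k_c\ge\frac{\sqrt{2/\pi}\,\sqrt{|I||J|}\;z}{5.8\cdot10^{-6}\sqrt{1+z^2}}\ge25000\,s\,n.$$

This is $6.25n$ for $r=1000$. Apply Theorem 3.2 to the strongest 1000-sparse relaxation, and Theorem 3.4 to $\widetilde{\mathcal S}$. ∎

For $\widetilde{\mathcal E}$ the same calculation gives $k_c\ge500n$. The flat node counts observed in [7] therefore cannot persist under any branching rule. The statement is asymptotic and makes no prediction for $n\le10$.

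## 5 Concluding Remarks

In the range studied here, the size of the tree is governed by the order of the matrices. The interval and sparse relaxations fathom the root once $k^2$ is a large multiple of the number of products. The relaxation (2) does so once $k^2$ is a large multiple of the number of original variables.

We have not treated $k<C\sqrt n$, boxes containing the origin, or cuts derived from the matrix inequality itself. The threshold in Theorem 3.4 is determined only up to a constant factor.

## A Appendix

Put $N=nm$, $\kappa=k/\sqrt n$ and $\mathcal B(W)=\sum_{i,j\ge1}w_{ij}B_{ij}$. Passing to subsequences, we may assume that $k/n$ converges and that $\kappa$ converges in $[1,\infty]$.

A union bound over nets of the unit spheres of $\mathbb R^n,\mathbb R^m,\mathbb R^k$ shows that w.h.p. $\|B_L-\mathcal B(W)\|_{op}=O(\sqrt{n(n+k)})=o(\Lambda)$, uniformly on $\mathcal H$. Every fathoming test below is decided with a margin of order $\Lambda$. We may therefore replace $B_L$ by $\mathcal B(W)$, and then rescale to $L=1$.

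Let $K(Q)$ be the projection of $\mathcal R(Q)$ on $W$, and let $\Delta=\{P\succeq0:\operatorname{tr}P=1\}$. By the minimax theorem,

$$l(Q)=\max_{P\in\Delta}h_Q(P),\qquad h_Q(P)=\min_{W\in K(Q)}\langle P,\mathcal B(W)\rangle.$$

Each entry of $W^0=x^0y^{0T}$ is the point of its range nearest to zero. On $\widetilde{\mathcal G}(\mathcal H)$, which contains all the relaxations used below, we thus have $(w_{ij}-w^0_{ij})^2\le w_{ij}^2-(w^0_{ij})^2$. So we can define $z=z(W)\in[0,C]$ with

$$\|W\|=\rho\sqrt{1+z^2},\qquad\|W-W^0\|\le\rho z.\tag{5}$$

Let $I_\eta,J_\eta$ index the intervals of $\mathcal H$ that contain $[-\eta,\eta]$. Their limiting density tends to $p$ as $\eta\to0$.

For a symmetric matrix $E$, let $|E|^2=\sum_{i\le j}E_{ij}^2$. The dual norm satisfies $|P|^\circ\le\sqrt2\|P\|$. Let $G$ be a symmetric $k\times k$ matrix, independent of $g$, with independent standard normal entries on and above the diagonal. For deterministic compact sets $\mathcal W,\mathcal P$ put

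$$\Phi=\min_{W\in\mathcal W}\max_{P\in\mathcal P}\langle P,\mathcal B(W)\rangle,\qquad\phi=\min_{W\in\mathcal W}\max_{P\in\mathcal P}\big\{\|W\|\langle P,G\rangle-|P|^\circ\langle g,W\rangle\big\}.$$

We use four known facts.

**(F1)** An $M$-Lipschitz function $f$ of the entries satisfies $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{Cs^2M^2}$ for all real $s$. This is Gaussian concentration.

**(F2)** For deterministic $W$ with $\|W\|=1$, the spectral distribution of $\mathcal B(W)/\sqrt k$ tends to $\sigma$, and its extreme eigenvalues tend to $\pm2$, in probability. See [1, Theorems 2.1.1 and 2.1.22], whose proofs need only uniform moment bounds. Also $\|\mathcal B(W)\|_{op}\le C\sqrt k$ and $\|g\|_{op}\le C\sqrt n$, in mean and w.h.p. [19, Section 4.4]. The statements on $\mathcal B(W)$ apply to $G$ as well.

**(F3)** For normal entries, $\Pr(\Phi<s)\le2\Pr(\phi\le s)$. If both sets are convex, also $\Pr(\Phi>s)\le2\Pr(\phi\ge s)$. This is Gordon's theorem and its convex converse [16, Theorem 3].

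**(F4)** The subgaussian Chevet inequality [19, Theorem 8.7.1] gives

$$\mathbb E\max_{\mathcal W\times\mathcal P}\langle P,\mathcal B(W)\rangle\le C\max_{\mathcal W}\|W\|\;\mathbb E\max_{\mathcal P}\langle P,G\rangle+C\max_{\mathcal P}\|P\|\;\mathbb E\max_{\mathcal W}\langle g,W\rangle.$$

The first lemma provides one event on which all boxes can be treated together. Put $\nu(P)=\sqrt n\|P\|+\sqrt k\|P\|_*$, and note that $\nu(P)\le2k\|P\|$.

**Lemma A.1** *W.h.p., for all $E\in\mathbb R^{n\times m}$, all symmetric $P$, and all $a\in[0,1]^n$, $b\in[0,1]^m$:*

1. $\|\mathcal B(E)\|\le C(k\|E\|+\sqrt n\|E\|_*)\le Cn\|E\|$;
2. $|\langle P,\mathcal B(E)\rangle|\le C\nu(P)\|E\|_*$;
3. $\sum a_ib_j|\langle P,B_{ij}\rangle|\ge c\|a\|_1\|b\|_1\|P\|-Cn\,\nu(P)$.

*Proof:* For 1, apply (F4) to $\{k\|E\|+\sqrt n\|E\|_*\le1\}$ and $\{\|P\|\le1\}$. For 2, apply it to $\{\|E\|_*\le1\}$ and $\{\nu\le1\}$. Both maxima have bounded mean and Lipschitz constant $o(1)$, so (F1) gives the claims.

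For 3, first fix unit vectors $a,b$ of arbitrary signs. Put

$$U=\max_{\nu(P)\le1}\Big|\sum a_ib_j\big(|\langle P,B_{ij}\rangle|-\mathbb E|\langle P,B_{ij}\rangle|\big)\Big|,\qquad V=\max_{\nu(P)\le1}|\langle P,\mathcal B(ab^T)\rangle|.$$

The $B_{ij}$ have symmetric laws. Symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12] therefore give $\mathbb Ee^{nU}\le\mathbb Ee^{4nV}$. The variable $V$ has bounded mean and is $\sqrt{2/n}$-Lipschitz, so the right side is at most $e^{Cn}$.

Take a union bound over $1/4$-nets of the two spheres, which have at most $9^{n+m}$ pairs. By bilinearity, w.h.p. $U\le C$ for all unit $a,b$. Finally, $\mathbb E|\langle P,B_{11}\rangle|\ge c\|P\|$ by comparison of second and fourth moments. Rescale, using $\|a\|\|b\|\le Cn$ for the vectors in the statement. ∎

**Lemma A.2** *Let $\tau=1$, $1/r$ or $(2m)^{-1/2}$, according as $\mathcal R$ is $\widetilde{\mathcal G}$, $r$-sparse or $[\mathcal F]$. Suppose that $Q$ contains the box with center $(x,y)$ and half-widths $a,b\ge0$. Then $xy^T+E\in K(Q)$ whenever all $|E_{ij}|\le\tau a_ib_j$.*

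*Proof:* Let $s,s'$ have entries in $\{0,\pm1\}$, and average the two points of $\mathcal F(Q)$ above $(x,y)\pm((a_is_i),(b_js'_j))$. This shows that $[\mathcal F(Q)]$ contains $(x,y,xy^T+(a_ib_jZ_{ij}))$ for every $Z$ in the convex hull $\mathcal C$ of the matrices $ss'^T$.

The set $\mathcal C$ contains all $Z$ with $\sum|Z_{ij}|\le1$. An inequality with $r$ products sees only $r$ entries of $E$. This proves the first two cases.

For the third we use Khintchine's inequality, as in [3]. Choosing $s'$ at random and then $s$ optimally gives, for any matrix $A$,

$$\max s^TAs'\ge2^{-1/2}\sum_i\Big(\sum_jA_{ij}^2\Big)^{1/2}\ge(2m)^{-1/2}\sum|A_{ij}|.$$

Hence $\mathcal C\supseteq[-\tau,\tau]^{n\times m}$. ∎

Choose the signs of $E$ against $\langle P,B_{ij}\rangle$. The two lemmas give

$$h_Q(P)\le\langle P,\mathcal B(xy^T)\rangle-\tau\big(c\|a\|_1\|b\|_1\|P\|-Cn\,\nu(P)\big).\tag{6}$$

For $\widetilde{\mathcal G}$ and the $r$-sparse relaxations, Lemma A.1(2) turns this into

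$$h_Q(P)\le Cn\,\nu(P)-c\|a\|_1\|b\|_1\|P\|.\tag{7}$$

**Lemma A.3** *Let $Q\subseteq\mathcal H$ have volume at least $e^{-\gamma n}\operatorname{vol}\mathcal H$. Then every $W\in K(\mathcal H)$ is within distance $C\sqrt\gamma\,n$ of $K(Q)$. The distance is in Frobenius norm for $\widetilde{\mathcal G}$ and the $r$-sparse relaxations, and in nuclear norm for $[\mathcal F]$.*

*Proof:* The coordinatewise increasing affine map of $\mathcal H$ onto $Q$ has the form

$$x_i\mapsto(1-\delta_i)x_i+\delta_i\hat x_i,\qquad y_j\mapsto(1-\delta_j')y_j+\delta'_j\hat y_j,\qquad(\hat x,\hat y)\in\mathcal H.$$

The volume condition gives $\sum\delta_i+\sum\delta'_j\le\gamma n$. The induced affine map replaces $w_{ij}$ by a convex combination of numbers in $[-1,1]$, in which $w_{ij}$ has weight $(1-\delta_i)(1-\delta_j')$. So $w_{ij}$ moves by at most $2(\delta_i+\delta'_j)$.

This map carries an $r$-sparse $\mathcal R(\mathcal H)$ onto $\mathcal R(Q)$. For $\widetilde{\mathcal G}$, the endpoints of each range move by at most the same amount. Summing squares proves these cases.

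Finally, $x$ and $y$ each move by at most $2\sqrt{\gamma n}$. Thus $xy^T$ moves by at most $C\sqrt\gamma\,n$ in nuclear norm, and we take convex combinations. ∎

The next lemma is a min-max form of the interpolation used in [2, 13].

**Lemma A.4** *Let $\mathcal W\subset[-2,2]^{n\times m}$ be finite, with $\log|\mathcal W|=O(k^2)$. Suppose that $\|P\|=O(k^{-1/2})$ and $\max|P_{ij}|=o(k^{-1/2})$, uniformly on $\mathcal P$. Then w.h.p. $\Phi$ is within $o(\Lambda)$ of its expectation for normal entries.*

*Proof:* The function $\Phi$ is $O(\Lambda/k)$-Lipschitz, so it suffices to compare expectations. By (F1), $\mathbb E\max_{\mathcal W}\|\mathcal B(W)\|=O(kn)$. Replacing $\mathcal P$ by an $\eta k^{-1/2}$-net of size $e^{O_\eta(k^2)}$ therefore costs $O(\eta\Lambda)$.

Let $X=(X_\alpha)$ be the vector of all entries, and write $\langle P,\mathcal B(W)\rangle=\langle\zeta,X\rangle$ with $\zeta=\zeta(W,P)$. For a constant $M$, put $\beta=Mk^2/\Lambda$ and

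$$f_W=\beta^{-1}\log\sum_Pe^{\beta\langle\zeta,X\rangle},\qquad F=-\beta^{-1}\log\sum_We^{-\beta f_W}.$$

Then $|F-\Phi|=O_\eta(\Lambda/M)$. For fixed $M$, we have $\beta\|\zeta\|_\infty=o(1)$ and $\beta\|\zeta\|^2=O(\Lambda)$.

Draw $W$ with weight $e^{-\beta f_W}$, and then $P$ with weight $e^{\beta\langle\zeta,X\rangle}$. Let $m_\alpha(X)$ be the mean of $|\zeta_\alpha|^3$ under this law. The first three derivatives of $f_W$ in $X_\alpha$ are the conditional cumulants of $\zeta_\alpha$, multiplied by $1,\beta,\beta^2$. Averaging over $W$, we have

$$F'''=\operatorname{mean}(f''')-3\beta\operatorname{Cov}(f',f'')+\beta^2\operatorname{cum}_3(f').$$

Hölder's inequality gives $|F'''|\le C\beta^2m_\alpha$. Changing $X_\alpha$ by $s$ changes each probability, and hence $m_\alpha$, by a factor at most $e^{4\beta|s|\max\|\zeta\|_\infty}\le e^{|s|}$.

Now let $X=\xi\cos t+\xi'\sin t$ for $0\le t\le\pi/2$, where $\xi$ has the given entries and $\xi'$ has independent normal ones. Let $X^\alpha$ be $X$ with coordinate $\alpha$ set to zero. We have $\mathbb E\dot X_\alpha=\mathbb E\dot X_\alpha X_\alpha=0$. Taylor expansion at $X^\alpha$ therefore gives

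$$|\mathbb E\dot X_\alpha\partial_\alpha F(X)|\le C\beta^2\,\mathbb E\big[|\dot X_\alpha|X_\alpha^2e^{|X_\alpha|}\big]\,\mathbb Em_\alpha(X^\alpha)\le C\beta^2\,\mathbb Em_\alpha(X).$$

The last step uses $m_\alpha(X)\ge e^{-|X_\alpha|}m_\alpha(X^\alpha)$ and independence. Summing over $\alpha$,

$$\Big|\frac{d}{dt}\mathbb EF\Big|\le C\beta^2\max\|\zeta\|_\infty\|\zeta\|^2=o(\Lambda).$$

Let $n\to\infty$, then $M\to\infty$, then $\eta\to0$. ∎

Choose $c_0$ such that $\sigma([2-2t,2])\ge2c_0t^{3/2}$ for $t\in(0,1)$. Let $\lambda_t(W)$ be the mean of the $q=\lceil c_0t^{3/2}k\rceil$ largest eigenvalues of $\mathcal B(W)$. It is the maximum of $\langle P,\mathcal B(W)\rangle$ over $\mathcal P_t=\{P\in\Delta:P\preceq I/q\}$. In particular, it is $q^{-1/2}$-Lipschitz in $\mathcal B(W)$.

**Lemma A.5** *For fixed $t\in(0,1/4)$, w.h.p.*

1. $\lambda_t(W)\ge(1-2t-C\kappa^{-1}t^{-3/4})\Lambda$ *on* $\widetilde{\mathcal S}(\mathcal H)$;
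2. $\lambda_t(xy^T)\ge(1-2t-C\kappa^{-2}t^{-3/2})\Lambda$ *on* $\mathcal H$.

*Proof:* Take $\mathcal P=\mathcal P_t$. In $\phi$, choose $qP$ to be the projector on the top $q$ eigenvectors of $G$. By (F2), w.h.p.

$$\frac\phi\Lambda\ge\min_{W\in\mathcal W}\Big\{(1-t)\frac{\|W\|}\rho-Ct^{-3/4}\frac{\langle g,W\rangle_+}{k\rho}\Big\}.\tag{8}$$

For the finite sets below, (F3) and Lemma A.4 transfer any deterministic w.h.p. lower bound on $\phi$ to $\min_{\mathcal W}\lambda_t$, up to $o(\Lambda)$.

For 1, we use Maurey's sampling argument. Grothendieck's inequality with $K_G<2$ [15] says that every $W$ satisfying (2) is a convex combination of matrices $2ss'^T$, with $s,s'$ sign vectors. By Lemma A.1(1), $\|\mathcal B(ss'^T)\|\le Ckn$. Averaging $M$ independent samples from the combination shows that some average $W'$ of $M$ such matrices satisfies

$$\|W'-W\|+k^{-1}\|\mathcal B(W'-W)\|\le Cn/\sqrt M.$$

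Let $\mathcal W$ consist of all such averages of norm at least $\rho-Cn/\sqrt M$. Then $\log|\mathcal W|=O(n)=O(k^2)$, and $\langle g,W'\rangle\le\|g\|_{op}\|W'\|_*\le Cn^{3/2}$. The right side of (8) is at least $1-t-C\kappa^{-1}t^{-3/4}-C/\sqrt M$. Passing from $W'$ to $W$ costs $O_t(\Lambda/\sqrt M)$. Take $M$ large.

For 2, let $\mathcal W$ consist of the matrices $xy^T$ over a grid of mesh $\eta$ in $\mathcal H$. Since $W-W^0$ has rank at most two, (5) gives $\langle g,W\rangle\le C\sqrt n\rho z+o(k\rho)$. The right side of (8) is at least

$$\min_z\{1-t+cz^2-C\kappa^{-1}t^{-3/4}z\}-o(1)\ge1-t-C\kappa^{-2}t^{-3/2}-o(1).$$

By Lemma A.1(1) for matrices of rank two, rounding to the grid costs $O_t(\eta\Lambda)$. Take $\eta$ small. ∎

**Proof of Proposition 2.4:** Apply (F2) to $W^0/\rho$, and Lemma A.5(2) with arbitrarily small $t$. ∎

**Proof of Theorem 3.1:** Let $Q$ have center $(x,y)$ and half-widths $a,b$, with arithmetic means $\bar a,\bar b\le1$. If $\|a\|_1\|b\|_1\ge Cnk$ with $C$ large, then (7) gives

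$$h_Q(P)\le-nk\|P\|\le-n\sqrt k\qquad(P\in\Delta).$$

Since $v>0$, such a box is not fathomed. A fathomed box thus has $\bar a\bar b\le Ck/n$. By the inequality of arithmetic and geometric means,

$$\operatorname{vol}Q\le2^{n+m}\bar a^n\bar b^m\le2^{n+m}(\bar a\bar b)^n\le(Ck/n)^n.$$

For $\widetilde{\mathcal G}$, the set $K(Q)$ also contains $xy^T+E$ whenever $|E_{ij}|\le a_i|y_j|$. So (7) holds with $(|y_j|)$ in place of $b$. As $\|y\|_1\ge\|y^0\|_1\ge cn$, a fathomed box has $\bar a\le Ck/n$, and likewise $\bar b\le Ck/n$. Its volume is at most $(Ck/n)^{n+m}$. Both lower bounds follow from $\operatorname{vol}\mathcal H\ge c^n$.

For the upper bounds, divide every $x$-interval into pieces of length at most $\eta$. For $\widetilde{\mathcal G}$, divide the $y$-intervals too. By (1), or by the definition of $\widetilde{\mathcal G}$, each relaxed $W$ is entrywise within $2\eta$ of some $xy^T$ with $(x,y)\in\mathcal H$. Lemmas A.5(2) and A.1(1), with $t=\epsilon/8$, give

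$$l(Q)\ge\big(1-\epsilon/4-o(1)-C_\epsilon\eta n/k\big)\Lambda.$$

All boxes are fathomed when $\eta=c_\epsilon k/n$. ∎

The next lemma explains the function $D$.

**Lemma A.6** *Let $D_G(\mu)=k^{-1}\min\{|E|:G-E\preceq\mu\sqrt kI\}$. Then $D_G\to D$ in probability, uniformly on compact subsets of $[0,2)$.*

*Proof:* Since $D_G$ is monotone and $D$ is continuous, we may fix $\mu$. Let $s_i$ be the eigenvalues of $G/\sqrt k$. In an eigenbasis, a feasible $E$ has diagonal entries $\sqrt k\,e_i$ with $e_i\ge s_i-\mu$. Let $\bar e$ be the mean of the $e_i$. In the original basis, $|E|^2=\frac12\|E\|^2+\frac12\sum E_{ii}^2\ge\frac12\|E\|^2+\frac1{2k}(\operatorname{tr}E)^2$. Hence

$$\frac{|E|^2}{k^2}\ge\frac1{2k}\sum e_i^2+\frac{\bar e^2}2\ge\frac1k\sum\Big(\frac{e_i^2}2+\theta e_i\Big)-\frac{\theta^2}2.$$

Each summand is smallest at $e_i=\psi(s_i)$. By (F2), the resulting bound tends to $D(\mu)^2$.

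Conversely, $E=\sqrt k\,\psi(G/\sqrt k)$ is feasible. Multiplying the diagonal of $G$ by $\sqrt2$ makes its law orthogonally invariant. Since $\psi$ is 1-Lipschitz, this changes $E$ by $O(\sqrt k)$ in Frobenius norm. For the resulting matrix $E'$, invariance gives

$$\mathbb E\sum_i(E'_{ii}-\operatorname{tr}E'/k)^2\le\frac{2\,\mathbb E\|E'\|^2}{k+2}=O(k).$$

Thus $|E|^2/k^2\to\frac12\int\psi^2d\sigma+\frac12\theta^2$. ∎

**Proof of Theorem 3.2:** Write $K=K(\mathcal H)$, and let $\Psi(\epsilon)$ be the maximum inside (3). It is $C_\epsilon$-Lipschitz in $g$ and at most $C_\epsilon\|g\|$. Adding $\tau\eta^2\operatorname{sign}(g_{ij})$ to $W^0$ on $I_\eta\times J_\eta$, for a small fixed $\eta$, shows that $k_c\ge cn$. Hence $k_c=\Theta_\epsilon(n)$, and $\Psi=(1+o(1))k_c$ w.h.p. By continuity of $D$, we also have $k_c(\epsilon')/k_c(\epsilon)\to1$ as $\epsilon'\to\epsilon$, uniformly in $n$.

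If $k/n$ is below a small constant, Theorem 3.1 gives the result. Suppose therefore that $k=\Theta(n)$.

*(i) Large boxes have nearly the root bound.* Let $\operatorname{vol}Q\ge e^{-\gamma n}\operatorname{vol}\mathcal H$, with $\gamma$ small. Its half-widths satisfy $\|a\|_1,\|b\|_1\ge cn$. Let $P$ maximize $h_Q$ on $\Delta$. Lemma A.1(1) and (7) give

$$-C\Lambda\le h_Q(I/k)\le h_Q(P)\le Cn\sqrt k+(Cn^{3/2}-cn^2)\|P\|.$$

So $\|P\|\le M/\sqrt k$ for a constant $M\ge1$, which we take large enough to serve for normal entries too. Lemmas A.3 and A.1(1) now yield

$$l(Q)=h_Q(P)\le h_{\mathcal H}(P)+C\|P\|\sqrt\gamma\,n^2\le l(\mathcal H)+C\sqrt\gamma\,\Lambda.\tag{9}$$

*(ii) The root bound does not depend on the law of the entries.* We separate the large coordinates of the dual solution, in the spirit of [14]. Put

$$\Delta'=\{P\in\Delta:\|P\|\le2M/\sqrt k,\ \max P_{ii}\le2k^{-3/4}\},\qquad l'=\min_K\max_{\Delta'}\langle P,\mathcal B(W)\rangle.$$

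Then $l'\le l(\mathcal H)$, and $|l'|=O(\Lambda)$ by Lemma A.1(1).

For each index set $S$ with $|S|\le k^{3/4}$, restrict the inner maximum to matrices vanishing on the rows and columns $S$. Let $W^S$ be the minimizer of least norm in this restricted problem, whose value is at most $l'$.

The matrix $W^S$ is independent of the data in the rows and columns $S$. By (F1), the part of $\mathcal B(W^S)$ in those rows and columns has norm at most $Ck^{7/8}n$, except with probability $e^{-k^{7/4}}$. There are at most $2^k$ sets $S$, so w.h.p. this holds for all of them.

Let $P$ maximize $h_{\mathcal H}$, and take $S=\{i:P_{ii}>k^{-3/4}\}$. Obtain $P'$ by setting these rows and columns to zero. Then $1-\operatorname{tr}P'\le\sqrt{|S|}\,\|P\|=o(1)$, so $P'/\operatorname{tr}P'\in\Delta'$. Therefore

$$l(\mathcal H)\le\langle P,\mathcal B(W^S)\rangle\le(\operatorname{tr}P')\,l'+Ck^{3/8}n=l'+o(\Lambda).$$

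Replacing $K$ by an $\eta n$-net, of size $e^{O_\eta(k^2)}$, changes $l'$ by $O(\eta\Lambda)$. All entries of matrices in $\Delta'$ are at most $2k^{-3/4}$ in modulus, so Lemma A.4 applies. Letting $\eta\to0$, we find that $l(\mathcal H)$ is w.h.p. within $o(\Lambda)$ of the same deterministic number for the given entries and for normal entries.

*(iii) Normal entries.* Apply (F3) with $\mathcal W=K$ and $\mathcal P=\Delta$, and fix $\epsilon'\in(0,1)$. If $\langle g,W\rangle<0$, the inner maximum in $\phi$ is at least $\rho\lambda_{\max}[G]$, which w.h.p. exceeds $(1-\epsilon')\Lambda$. Otherwise, by the minimax theorem, it equals

$$\min\{\lambda_{\max}[\,\|W\|G-E\,]:|E|\le\langle g,W\rangle\}.$$

Thus $\phi\le(1-\epsilon')\Lambda$ exactly when some $W\in K$ satisfies

$$\langle g,W\rangle\ge k\|W\|\,D_G\big(2(1-\epsilon')\rho/\|W\|\big).$$

By Lemma A.6 and the concentration of $\Psi$, this condition reads $k\le(1+o(1))k_c(\epsilon')$.

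If $k\ge(1+\delta)k_c(\epsilon)$, choose $\epsilon'<\epsilon$ close to $\epsilon$. By (F3) and (ii), $l(\mathcal H)\ge(1-\epsilon'-o(1))\Lambda$. The root is fathomed, by Proposition 2.4.

If $k\le(1-\delta)k_c(\epsilon)$, choose $\epsilon'>\epsilon$ close to $\epsilon$. Then $l(\mathcal H)\le(1-\epsilon'+o(1))\Lambda$. Take $\gamma$ with $C\sqrt\gamma<(\epsilon'-\epsilon)/2$ in (9). Every fathomed box has volume less than $e^{-\gamma n}\operatorname{vol}\mathcal H$, so at least $e^{\gamma n}$ leaves are needed. ∎

**Proof of Theorem 3.3:** It suffices to estimate $\Psi$ w.h.p. Fix a small $\eta$, and let $\omega_\eta$ denote numbers tending to $\omega$ as $\eta\to0$. We first show that, uniformly on $K$,

$$\langle g,W\rangle\le\sqrt N\rho\,\big(\omega_\eta z+C_\eta z^2+o(1)\big).\tag{10}$$

Put $I=\{i:|x^0_i|\le\eta\}$ and $J=\{j:|y_j^0|\le\eta\}$. Their limiting density tends to $p$ as $\eta\to0$, and their complements have size at least $cn$.

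Suppose that $\mathcal R$ is $r$-sparse, and let $(x,y,W)\in\mathcal R(\mathcal H)$. Define

$$V_{ij}=\begin{cases}x^0_iy_j,&i\notin I,\\ x_iy_j^0,&i\in I,\ j\notin J,\\ w^0_{ij},&i\in I,\ j\in J.\end{cases}$$

This matrix has rank at most three, so $\langle g,V\rangle=O(n^{3/2})$. Outside $I$ and $J$, the numbers $x_i^0,y_j^0$ are endpoints of their intervals. Hence (1) bounds $|w_{ij}-V_{ij}|$ by $|x_i-x_i^0|$ in the first case, and by $|y_j-y_j^0|$ in the second. W.h.p. all rows and columns of $g$ have $\ell_1$-norm at most $m$. Therefore

$$\langle g,W-V\rangle\le\|g_{I\times J}\|\,\rho z+m\Sigma,\qquad\Sigma=\sum_{i\notin I}|x_i-x_i^0|+\sum_{j\notin J}|y_j-y_j^0|.$$

For $i\notin I$ and $j\notin J$, (1) also gives

$$|w_{ij}|\ge|w^0_{ij}|+|y_j^0||x_i-x_i^0|+|x_i^0||y_j-y_j^0|.$$

Squaring and summing yields $\rho^2z^2\ge c\eta^3n\Sigma$. This proves (10).

For $\widetilde{\mathcal G}$, let $\Omega$ consist of the pairs with $i\in I$, $j\in J$ or $|g_{ij}|>1/\eta$. They contribute at most $\|g_\Omega\|\rho z$ to $\langle g,W-W^0\rangle$. On the other pairs, $2\eta^2|w_{ij}-w^0_{ij}|\le w_{ij}^2-(w^0_{ij})^2$. Since $\langle g,W^0\rangle=o(N)$, (10) follows again.

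The argument of $D$ in (3) is $2-2t$, where

$$t=1-\frac{1-\epsilon}{\sqrt{1+z^2}}\ge c(\epsilon+z^2),\qquad t\sim\epsilon+z^2/2\quad(\epsilon,z\to0).$$

By (4), the term $C_\eta z^2$ in (10) contributes only $O_\eta(\epsilon^{-3/4})$ to $\Psi/\sqrt N$. Values of $z$ bounded away from zero contribute a bounded amount. The main term is governed by

$$\max_{z\ge0}\frac z{\sqrt\chi\,(\epsilon+z^2/2)^{7/4}}=C_*\epsilon^{-5/4},$$

with the maximum at $z^2=4\epsilon/5$. Letting $n\to\infty$, $\epsilon\to0$ and $\eta\to0$ in this order proves the upper estimate.

For the lower estimate, let $\Omega=I_\eta\times J_\eta$ in the $r$-sparse case. For $\widetilde{\mathcal G}$, let $\Omega$ consist of the pairs whose product range contains $[-\eta^2,\eta^2]$. In both cases $W^0$ vanishes on $\Omega$, and the limiting density of $\Omega$ tends to $\omega^2$.

Let $g'$ retain the entries of $g$ in $\Omega$ that have modulus at most $1/\eta$. Put $W=W^0+\rho z\,g'/\|g'\|$ with $z^2=4\epsilon/5$. The entries of the perturbation are $O_\eta(\sqrt\epsilon)$. So $W\in K$ for small $\epsilon$, by Lemma A.2 or the definition of $\widetilde{\mathcal G}$. The law of large numbers gives $\langle g,W\rangle=(\omega_\eta z+o(1))\sqrt N\rho$, which matches the upper estimate. ∎

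**Proof of Theorem 3.4:** For 1, take $t=\epsilon/8$ in Lemma A.5(1). If $\kappa\ge C\epsilon^{-7/4}$, then $l(\mathcal H)\ge(1-\epsilon/2)\Lambda$ for $\widetilde{\mathcal S}$, and hence also for $[\mathcal F]$. Since $v\le(1+o(1))\Lambda$, the root is fathomed.

For 2, it suffices to treat $[\mathcal F]$. Here $\kappa$ has a finite limit. Lemma A.5(2), with $t$ equal to the limit of $\kappa^{-4/5}$, gives

$$v\ge(1-C\kappa^{-4/5})\Lambda.\tag{11}$$

Put $A=\mathcal B(W^0)$. Apply (6) to $\mathcal H$ with center $(x^0,y^0)$. Take half-widths equal to a small constant $\eta$ on $I_\eta$ and $J_\eta$, and zero elsewhere. Since $k=o(n)$,

$$h_{\mathcal H}(P)\le\langle P,A\rangle-2c_1n^{3/2}\|P\|\qquad(P\in\Delta)$$

for a constant $c_1>0$.

Let $\operatorname{vol}Q\ge e^{-\gamma n}\operatorname{vol}\mathcal H$. Lemmas A.3 and A.1(2) show that $h_Q(P)-h_{\mathcal H}(P)\le C\sqrt\gamma\,\kappa n^{3/2}\|P\|$. With $\gamma=c\kappa^{-2}$ we obtain, for every $t$,

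$$h_Q(P)\le(1-t)\Lambda+\|P\|\Big(\big\|(A-(1-t)\Lambda I)_+\big\|-c_1n^{3/2}\Big).$$

By (F2), for fixed $t\in(0,1)$ the norm of the positive part is w.h.p. at most $Ct^{7/4}\kappa n^{3/2}$. Taking $t$ to be a small multiple of the limit of $\kappa^{-4/7}$, we get

$$l(Q)\le(1-c_2\kappa^{-4/7})\Lambda$$

for all these boxes at once.

With suitable constants in the range of $k$, both $\epsilon$ and the term $C\kappa^{-4/5}$ in (11) are at most $c_2\kappa^{-4/7}/3$. None of these boxes is then fathomed. Every tree therefore has at least $e^{\gamma n}=\exp(cn^2/k^2)$ leaves. ∎
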